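\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Gaussian Blurring Mean Shift for Discretely Observed Functional Data: Minimax Rates and a Logarithmic Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blurring mean shift clusters curves through their pairwise $L^2$ distances, but curves are recorded only at finitely many times and with noise. This paper determines how many measurements per curve the method needs. We consider $n$ independent curves from an arbitrary distribution on a Sobolev ball of order $\alpha>1/2$. Each is measured at $p$ independent uniform times, with centered noise of constant variance and bounded fourth moment. For the Gaussian kernel with a fixed bandwidth, the minimax risk of estimating all population iterates simultaneously has order
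\[
n^{-1/2}+(np)^{-\alpha/(2\alpha+1)}+e^{-\Theta(p)}.
\]
The first two terms form the rate for estimating the mean function. In this setting we show that:
(1) a polynomial-time algorithm attains the rate of the mean function once $p\ge C\log n$;
(2) if $p=o(\log n)$, no method estimates the limiting center at a polynomial rate, even under known Gaussian noise;
(3) the same threshold governs the cluster centers of the truncated Gaussian kernel, when the clusters have weights bounded below and the truncation radius lies in a gap between the within-cluster and between-cluster distances; and
(4) reconstructing each curve separately by any bounded smoother leaves a worst-case error of order at least $1/p$ in the iterates, so this practice needs exponentially more measurements to reach the optimal rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Mean shift moves each observation to a kernel-weighted average of the observations around it \citep{FH75,Cheng95}. In the blurring version, the averages at each iteration are taken over the points produced by the previous iteration. With a Gaussian kernel, tight groups typically form after a few iterations and are read off before they merge \citep{CP06}. With a truncated kernel, the process can be run to its limit. Convergence of the iterates in Euclidean space was studied by \citet{Chen15} and \citet{YT24}, and the former also proved consistency for normal data.

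For functional data, \citet{CGLW14} developed the non-blurring algorithm. \citet{MCHT25} introduced blurring functional mean shift (BFMS), proved its convergence in $L^2([0,1])$, and proposed a fast variant based on random partitions. Their theory assumes that the curves are known completely. Their data analyses first smooth or interpolate each curve, and they leave partially observed trajectories as an open direction (their Section~2.3).

The sampling requirements of simpler targets are well understood. With $n$ curves of smoothness $\alpha$, each measured at $p$ random times, \citet{CY11} showed that the minimax rate for the mean function is
\begin{equation}\label{eq:rate}
r_{n,p}=n^{-1/2}+(np)^{-\alpha/(2\alpha+1)},
\end{equation}
even when $p=1$. \citet{HMW06} obtained related results for principal components. Clustering from incomplete measurements has mainly been treated through parametric mixtures \citep{JS03,Even26}, while Gaussian kernel methods have been analyzed after reconstruction of the individual curves \citep{WD22}. BFMS appears to depend on such a reconstruction. Each iteration applies a nonlinear map to every curve, and this map depends on the results of all earlier iterations.

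We show that accurate reconstruction is unnecessary. Every iterate of BFMS can be estimated at the rate \eqref{eq:rate} from logarithmically many measurements per curve. Unlike the mean function, however, BFMS cannot be estimated at this rate from fewer. Under the sampling model of Section~\ref{sec:model}, with a fixed bandwidth, the contributions are as follows.
\begin{enumerate}
\item For the Gaussian kernel, we construct a polynomial-time estimator with error $O(r_{n,p}+e^{-cp})$, uniformly over all iterations. It requires no parametric model for the curves and no knowledge of the noise law beyond a moment bound.
\item We prove a lower bound of the same form for all $n$ and $p$, with a different constant in the exponent. We also show that order $\log n$ measurements remain necessary when the noise is known to be Gaussian. Both bounds hold already for the limiting center.
\item For the truncated Gaussian kernel and separated clusters of non-negligible weight, $p\ge C\log n$ measurements recover the partition that BFMS would produce from the complete curves. They also give the centers at the optimal rate.
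\item We prove that every bounded curve-by-curve reconstruction leaves a worst-case error of at least $c/p$ in the iterates.
\end{enumerate}

Several ingredients have precedents. Bias correction by Taylor expansion around a pilot estimate is classical \citep{Nem00}, and we use the sample-split form of \citet{KL23}. Polynomial approximation and moment matching are standard in functional estimation \citep{LNS99,CL11} and in estimating a population of latent parameters \citep{TKV17}. High-order corrections for finite-dimensional latent effects in panel data were developed by \citet{DW23} and \citet{BDPW26}. Here the latent object is infinite-dimensional, and the function to be corrected is unknown and is built by arbitrarily many iterations. Two observations resolve these difficulties. For the upper bound, the first blurring step gives the iteration Hilbert--Schmidt Taylor coefficients, and all later steps preserve this property on a common radius. For the lower bound, we find an explicit influence function of the limiting center and show that it has a nonzero integral around a closed contour in the complex plane.

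Section~\ref{sec:method} gives the model and the algorithm, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:series} develops the power series estimates, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Methodology}\label{sec:method}

\subsection{The BFMS iterates on a Hilbert space}

Let $\calH=L^2([0,1])$, with norm $\|\cdot\|$ and orthonormal basis $e_1=1$, $e_{j+1}(t)=\sqrt2\cos(j\pi t)$. Fix $\alpha>1/2$ and $B>0$, and put
\[
\calF=\Big\{f:\sum_{j\ge1}j^{2\alpha}\ip{f}{e_j}^2\le B^2\Big\},\qquad
\calB=\{f:\|f\|\le B\}.
\]
Then $\calF\subset\calB$, and the functions in $\calF$ are continuous and uniformly bounded. For $K_h(t)=e^{-t^2/(2h^2)}$ and a distribution $Q$ with bounded support in $\calH$, the mean shift operator is
\[
\calM(y\mid Q)=\frac{\int K_h(\|y-z\|)\,z\,dQ(z)}{\int K_h(\|y-z\|)\,dQ(z)}.
\]
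The BFMS iterates of a distribution $P$ on $\calB$ are the maps
\begin{equation}\label{eq:flow}
\Phi_0^P(f)=f,\qquad
\Phi_{\nu+1}^P(f)=\calM\big(\Phi_\nu^P(f)\mid P\circ(\Phi_\nu^P)^{-1}\big).
\end{equation}
If $\mathbb{P}_n$ is the empirical distribution of $f_1,\dots,f_n$, then $\Phi_\nu^{\mathbb{P}_n}(f_i)$ is the usual BFMS iterate $f_i^{(\nu)}$. By Lemma~\ref{lem:stable}, $\Phi_\nu^P$ converges uniformly on $\calB$ to a constant $v(P)$, which we call the \emph{center} of $P$. Clusters appear at intermediate iterations, so we measure error over the whole process:
\[
\|\hPhi-\Phi\|_*=\sup_{\nu\ge1}\ \sup_{f\in\calB}\|\hPhi_\nu(f)-\Phi_\nu(f)\|.
\]
The truncated kernel, whose limit can have several centers, is treated in Section~\ref{sec:truncated}.

\subsection{Partially observed trajectories}\label{sec:model}

The curves $f_1,\dots,f_n$ are independent with an unknown distribution $P$ on $\calF$. We observe the pairs $(T_{il},Y_{il})$, where
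\begin{equation}\label{eq:model}
Y_{il}=f_i(T_{il})+\varepsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,p.
\end{equation}
Given the curves, the pairs $(T_{il},\varepsilon_{il})$ are independent and $T_{il}$ is uniform on $[0,1]$. The conditional law of $\varepsilon_{il}$ is an unknown function of $(f_i,T_{il})$, subject to
\begin{equation}\label{eq:noise}
\E(\varepsilon_{il}\mid f_i,T_{il})=0,\qquad
\E(\varepsilon_{il}^2\mid f_i,T_{il})=\sigma^2,\qquad
\E(\varepsilon_{il}^4\mid f_i,T_{il})\le 3s^4.
\end{equation}
The constant $\sigma^2$ is unknown, and $s>0$ is a known bound. Independent $N(0,s^2)$ noise is a special case.

Throughout, $c$ and $C$ denote positive constants that depend only on $(\alpha,B,h,s)$ and may change between occurrences. Dividing the data by $h$, we take $h=1$ in the algorithm and the proofs.

\subsection{A bias-corrected BFMS algorithm}\label{sec:algorithm}

We use the standard tensor features of the Gaussian kernel \citep[see][]{SHS06}. In the Hilbert space $\mathbb{F}=\bigoplus_{k\ge0}\calH^{\otimes k}$, let
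\[
\calE(y)=\big(y^{\otimes k}/\sqrt{k!}\big)_{k\ge0},\qquad
\Psi(y)=e^{-\|y\|^2/2}\calE(y).
\]
Then $\ip{\Psi(y)}{\Psi(z)}=K_1(\|y-z\|)$, so $\|\Psi(y)\|=1$ and $\Psi$ is $1$-Lipschitz. For $\mu\in\mathbb{F}$, define
\[
g_\mu(y)=\ip{\mu}{\calE(y)},\qquad
\calM_\mu(y)=\nabla g_\mu(y)/g_\mu(y).
\]
Since $g_{\Psi(z)}(y)=e^{\ip{y}{z}-\|z\|^2/2}$, we have
\begin{equation}\label{eq:embed}
\calM_\mu=\calM(\cdot\mid Q)
\quad\text{whenever}\quad
\mu=\lambda\int\Psi\,dQ,\quad\lambda>0.
\end{equation}
Each iteration therefore requires an estimate of one vector in $\mathbb{F}$.

\subsubsection{Description of the algorithm}

Put $S=\sup_{f\in\calF}\sup_t f(t)^2+2s^2$, $\kappa=e^{-2(B+1)^2}$ and $\theta=1-\kappa$. Two small constants $\delta,c_1>0$ are fixed in the proof. Set
\[
N=\big\lfloor\min\{(np)^{1/(2\alpha+1)},\,e^{p/(48S)}\}\big\rfloor,\quad
L=\min\{\lfloor c_1p\rfloor,\lceil\log_2n\rceil\},\quad
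\nu_*=\Big\lceil\frac{\log n}{\log(1/\theta)}\Big\rceil.
\]
If $n$ or $p$ is below a sufficiently large constant, the algorithm returns zero. For a block $\calJ$ of measurements on one curve, write
\[
Z_\calJ=\sum_{j\le N}\Big(\frac1{|\calJ|}\sum_{l\in\calJ}Y_le_j(T_l)\Big)e_j.
\]

\begin{itemize}
\item {\bf Step 1: Partitioning.}
Independently of the data, choose disjoint subsets $D_0,\dots,D_{\nu_*-1}$ of the curves, with $|D_\nu|=\lfloor n/(2(\nu+1)^2)\rfloor$. Iteration $\nu+1$ uses the subset $D_\nu$.

\item {\bf Step 2: The first iteration.}
For each curve in $D_0$, use the first half of its measurements to form
\[
W=\sum_{k=0}^L\frac{(-1/2)^k}{k!}\,Y_1^2\cdots Y_k^2.
\]
For each $1\le k\le L$, choose $k$ disjoint blocks $\calJ_{k1},\dots,\calJ_{kk}$ of size $\lfloor p/(2k)\rfloor$ in the second half. Let $U_k$ be the projection of
$Z_{\calJ_{k1}}\otimes\cdots\otimes Z_{\calJ_{kk}}/\sqrt{k!}$
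onto the span of
\[
\{e_{j_1}\otimes\cdots\otimes e_{j_k}:\ j_1j_2\cdots j_k\le N\}.
\]
This index set is a hyperbolic cross \citep{DTU18}. Put $U=(1,U_1,\dots,U_L,0,\dots)$. Let $\hmu_0$ be the average of $WU$ over $D_0$, and set $\hPhi_1=\calM_{\hmu_0}$.

\item {\bf Step 3: Bias correction within a curve.}
Let $J_0=\lceil(8B/\delta)^{1/\alpha}\rceil$ and $\ell=\lceil512J_0S/\delta^2\rceil$. For each remaining curve, form $q=\lfloor p/(2\ell)\rfloor$ disjoint blocks of size $\ell$ in each half of its measurements. From the first half, estimate each coefficient $\ip{f_i}{e_j}$, $j\le J_0$, by the median of the $q$ block means of $Y_le_j(T_l)$. Project the resulting function onto $\calB$ and call it the pilot $\tf_i$. Let $Z_1,\dots,Z_q$ be the vectors $Z_\calJ$ from the second half. For a map $F$ analytic near $\tf_i$, define
\begin{equation}\label{eq:Lambda}
\Lambda_iF=\sum_{k=0}^L\frac1{k!}\,D^kF(\tf_i)\big[Z_1-\tf_i,\dots,Z_k-\tf_i\big].
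\end{equation}

\item {\bf Step 4: The later iterations.}
For $1\le\nu<\nu_*$, set
\[
\hmu_\nu=\frac1{|D_\nu|}\sum_{i\in D_\nu}\Lambda_i(\Psi\circ\hPhi_\nu),\qquad
\hPhi_{\nu+1}=\calM_{\hmu_\nu}\circ\hPhi_\nu.
\]
For $\nu>\nu_*$, set $\hPhi_\nu=\hPhi_{\nu_*}$. After the recursion is complete, project the reported values onto $\calB$, and report zero wherever a division by zero occurred. The estimated center is $\widehat v=\hPhi_{\nu_*}(0)$.
\end{itemize}

The statistic $W$ estimates $e^{-\|f_i\|^2/2}$ only up to the factor $e^{-\sigma^2/2}$. This factor cancels by \eqref{eq:embed}, as it does for the normalized Gaussian affinities of \citet{EW16}. The pilot needs only the fixed accuracy $\delta/4$, however large $n$ is.

\subsubsection{Computational complexity}\label{sec:complexity}

The iterates at a given curve can be evaluated with polynomially many operations in $n$ and $p$, counting real arithmetic and elementary functions as single operations. Indeed, all the maps $\hPhi_\nu$, $\nu\ge1$, depend only on the first $N$ coordinates and take values in their span. The vector $\hmu_0$ has at most $\sum_{k\le L}N^2(\sum_jj^{-2})^k\le2^{L+1}N^2$ nonzero coordinates.

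For the later steps, work in the algebra $\mathbb{A}=\mathbb{R}[x_1,\dots,x_L]/(x_1^2,\dots,x_L^2)$, whose dimension is $2^L\le2n$. The $k$th derivative in \eqref{eq:Lambda} is the coefficient of $x_1\cdots x_k$ in $F(\tf_i+\sum_lx_l(Z_l-\tf_i))$. For each curve, store
\[
u_i=\hPhi_\nu\Big(\tf_i+\sum_lx_l(Z_l-\tf_i)\Big)\in\mathbb{A}^N.
\]
Then $g_{\hmu_\nu}(y)$ is a linear combination of coefficients of $\exp(\ip{y}{u_i}-\ip{u_i}{u_i}/2)$, $i\in D_\nu$, and its gradient has an extra factor $u_i$. Updating the stored vectors is a calculation in $\mathbb{A}\otimes\mathbb{A}$, where exponentials and reciprocals have terminating expansions. There are $O(\log n)$ such updates.

\section{Convergence analysis}\label{sec:results}

\subsection{Main theorem}

Define the minimax risks for the iterates and for the center by
\[
R(n,p)=\inf_{\hPhi}\sup\big(\E\|\hPhi-\Phi^P\|_*^2\big)^{1/2},\qquad
R_\infty(n,p)=\inf_{\widehat v}\sup\big(\E\|\widehat v-v(P)\|^2\big)^{1/2}.
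\]
The suprema run over all $P$ on $\calF$ and all noise laws satisfying \eqref{eq:noise}. Let $R_\infty^{\rm G}(n,p)$ be the second risk when the noise is known to be independent $N(0,s^2)$. The convergence $\Phi^P_\nu\to v(P)$ is uniform in $P$, so $R_\infty^{\rm G}\le R_\infty\le R$.

\begin{thm}[Minimax rates for BFMS]\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:noise}, with $P$ supported on $\calF$ and with a Gaussian kernel of fixed bandwidth. The following hold for all $n,p\ge1$.
\renewcommand{\labelenumi}{(\Alph{enumi})}
\begin{enumerate}
\item {\bf Upper bound for all iterations.} The estimator of Section~\ref{sec:algorithm} satisfies
\[
\big(\E\|\hPhi-\Phi^P\|_*^2\big)^{1/2}\le C(r_{n,p}+e^{-cp}).
\]
The same bound holds with $\Phi^P$ replaced by the complete-data iterates $\Phi^{\mathbb{P}_n}$.

\item {\bf Lower bound.} We have
\[
R(n,p)\ge R_\infty(n,p)\ge c\,(r_{n,p}+e^{-Cp}).
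\]

\item {\bf Known Gaussian noise.} We have $R_\infty^{\rm G}(n,p)\ge c\,r_{n,p}$. If $p\le\log n$, then also
\[
R_\infty^{\rm G}(n,p)\ge c\,\exp\Big\{-\frac{C\log n}{1+\log(p^{-1}\log n)}\Big\}.
\]

\item {\bf The sampling threshold.} If $p\ge C\log n$, all three risks have order $r_{n,p}$. If $p=o(\log n)$, all three are at least $n^{-o(1)}$.
\end{enumerate}
\end{thm}

Thus BFMS has two transitions as the sampling becomes denser. At $p\asymp\log n$ it becomes as easy to estimate as the mean function. At $p\asymp n^{1/(2\alpha)}$ both problems reach the rate $n^{-1/2}$. The term $e^{-Cp}$ in (B) comes from a bounded noise whose law depends on the curve. Part (C) shows that the logarithmic threshold does not rely on that choice.

\begin{rmk}[clusters at intermediate iterations]
The derivative of $\calM(\cdot\mid Q)$ is a covariance operator, whose norm is at most the squared diameter of the support of $Q$. By Lemma~\ref{lem:stable}, $\Phi_\nu^{\mathbb{P}_n}$ therefore has Lipschitz constant at most $\prod_{j<\nu}(2B\theta^j)^2\le C$. For any pilots $\tf_i\in\calB$, it follows that
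\[
\|\hPhi_\nu(\tf_i)-f_i^{(\nu)}\|\le\|\hPhi-\Phi^{\mathbb{P}_n}\|_*+C\|\tf_i-f_i\|.
\]
Fix $\eta>0$. By \eqref{eq:pilot}, if $p\ge C_\eta\log n$, suitable pilots make the right side at most $\eta$ for all $i$ and $\nu$, with probability tending to one. Gaps of fixed size in the blurred sample are then reproduced, whatever the shapes of the original clusters.
\end{rmk}

\subsection{The truncated kernel}\label{sec:truncated}

\citet{MCHT25} run BFMS with the kernel $K_h(t)\mathbf{1}\{|t|\le\tau\}$. In their simulation, $\tau$ is placed in the valley between the within-cluster and between-cluster distances. We impose a strict version of this situation. For fixed $0<\gamma<\tau$ and $0<w_0\le1$, assume that
\begin{equation}\label{eq:gap}
P=\sum_{k=1}^Kw_kP_k,\quad w_k\ge w_0,\quad
\operatorname{diam}\mathcal{C}_k\le\tau-\gamma,\quad
\operatorname{dist}(\mathcal{C}_k,\mathcal{C}_{k'})\ge\tau+\gamma\quad(k\ne k'),
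\end{equation}
where $\mathcal{C}_k\subset\calF$ is the closed convex hull of the support of $P_k$. The number $K$ and the distributions $P_k$ are unknown. The cluster centers of the population are $v(P_1),\dots,v(P_K)$. Write $k(i)$ for the component of $f_i$, and $f_i^{(\infty)}$ for its limit under truncated BFMS applied to the complete curves.

\begin{thm}[Recovery of clusters and centers]\label{thm:truncated}
Assume \eqref{eq:model}, \eqref{eq:noise} and \eqref{eq:gap}, and let the constants depend also on $(\tau,\gamma,w_0)$. If $n\ge2$ and $p\ge C\log n$, a polynomial-time algorithm returns the same partition as truncated BFMS on the complete curves, with probability at least $1-1/n$. It also returns centers $\widehat v_i$ satisfying
\[
\E\max_{i\le n}\Big\{\|\widehat v_i-v(P_{k(i)})\|^2+\|\widehat v_i-f_i^{(\infty)}\|^2\Big\}\le C\,r_{n,p}^2.
\]
The lower bounds of Theorem~\ref{thm:main}(B) and (C) hold for the population centers over the class \eqref{eq:gap}, already with $K=1$.
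\end{thm}

\subsection{Comparison with presmoothing}

The usual approach reconstructs each curve from its own measurements and then runs BFMS. No choice of bounded smoother lets this approach reach the logarithmic threshold.

\begin{prop}[Lower bound for presmoothing]\label{prop:presmooth}
Let $\check f_i\in\calB$ be obtained by applying the same measurable rule, which may depend on $n$ and $p$, to the measurements of each curve. Let $\check{\mathbb{P}}_n$ be the empirical distribution of the $\check f_i$. Under model \eqref{eq:model} with $N(0,s^2)$ noise, the Gaussian-kernel iterates satisfy
\[
\sup_P\E\|\Phi^{\check{\mathbb{P}}_n}-\Phi^P\|_*\ge c/p\qquad\text{for all }n,p\ge1.
\]
\end{prop}

To estimate the iterates with error $O(n^{-\alpha/(2\alpha+1)})$, presmoothing thus needs at least order $n^{\alpha/(2\alpha+1)}$ measurements per curve. The algorithm of Section~\ref{sec:algorithm} needs order $\log n$.

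\section{Conclusion}\label{sec:conclusion}

For curves in a Sobolev ball observed at uniform random times, order $\log n$ measurements per curve are necessary and sufficient to estimate Gaussian BFMS at the rate of the mean function. The same is true for the centers of separated clusters under the truncated kernel.

These results concern rates at a fixed bandwidth. Our constants deteriorate rapidly as $B/h$ grows, the two constants in the exponential term do not match, and we make no claim about practical running time. Unbounded curves, unknown design densities, and the truncated kernel without the gap in \eqref{eq:gap} are not covered.

\appendix

\section{Hilbert--Schmidt power series}\label{app:series}

Let $V$ be a separable Hilbert space. Consider maps
\[
F(u)=\sum_{k\ge0}F_ku^{\otimes k},\qquad u\in\calH,\quad\|u\|\le\delta,
\]
where each $F_k:\calH^{\otimes k}\to V$ is a Hilbert--Schmidt operator, symmetric in its $k$ arguments. Define
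\[
[F]=\sum_{k\ge0}\delta^k\|F_k\|_\HS.
\]
The maps with $[F]<\infty$ form a Banach space. For such a map, $F_k=D^kF(0)/k!$ and $\|F(u)\|\le[F]$. If $A$ is a bounded linear operator, then
\begin{equation}\label{eq:algebra}
[AF]\le\|A\|\,[F],\qquad [F\otimes G]\le[F][G],\qquad [\ip{F}{G}]\le[F][G].
\end{equation}
The last two inequalities follow from $\|F_k\otimes G_l\|_\HS=\|F_k\|_\HS\|G_l\|_\HS$ and $\|F_k^*G_l\|_\HS\le\|F_k\|_\HS\|G_l\|_\HS$, because symmetrization does not increase the Hilbert--Schmidt norm. In particular, the scalar series form a Banach algebra. Note that the identity map of $\calH$ has infinite norm.

Put $B_1=B+1$, $\calB_1=\{y:\|y\|\le B_1\}$ and $\kappa_0=e^{-s^2}\kappa$. Call $\mu\in\mathbb{F}$ \emph{regular} if $\|\mu\|\le2$ and $g_\mu\ge\kappa_0/2$ on $\calB_1$. If $Q$ is a distribution on $\calB_1$ and $e^{-s^2}\le\lambda\le1$, then $\mu=\lambda\int\Psi\,dQ$ satisfies the stronger bounds $\|\mu\|\le1$ and $g_\mu\ge\kappa_0$ on $\calB_1$.

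On $\calB_1$ we have $|g_\mu|+\|\nabla g_\mu\|\le C\|\mu\|$ for every $\mu\in\mathbb{F}$. Hence every vector within a small fixed distance of such a $\lambda\int\Psi\,dQ$ is regular, and
\begin{equation}\label{eq:lipmu}
\sup_{y\in\calB_1}\|\calM_\mu(y)-\calM_{\mu'}(y)\|\le C\|\mu-\mu'\|
\qquad\text{for regular }\mu,\mu'.
\end{equation}

\begin{lem}[Composition]\label{lem:compose}
There are $\eta_0\in(0,1]$ and $C$, both independent of $\delta$, with the following property. Let $y,z\in\calB_1$, let $\mu$ be regular, and let $G$ be an $\calH$-valued series with $[G]\le\eta_0$. Then
\begin{align}
[\Psi(y+G)-\Psi(y)]&\le C[G],\label{eq:comp1}\\
[\calM_\mu(y+G)-\calM_\mu(y)]&\le C\|\mu-\Psi(z)\|\,[G],\label{eq:comp2}\\
[\calM_\mu(y+\cdot)-\calM_\mu(y)]&\le C\delta\qquad\text{if }\delta\le\eta_0.\label{eq:comp3}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:algebra}, $[(y+G)^{\otimes k}-y^{\otimes k}]\le k(B_1+1)^{k-1}[G]$. Dividing by $\sqrt{k!}$ and summing gives $[\calE(y+G)-\calE(y)]\le C[G]$. Also $[\,\|y+G\|^2-\|y\|^2]\le(2B_1+1)[G]$. Exponentiating in the scalar algebra and multiplying proves \eqref{eq:comp1}.

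Symmetrizing the components $\mu_k\in\calH^{\otimes k}$ changes neither $g_\mu$ nor its gradient, and does not increase their norms. The gradient $\nabla g_\mu(y)$ is then the sum over $k$ of $k/\sqrt{k!}$ times the contraction of $\mu_k$ with $y^{\otimes(k-1)}$. This contraction is a linear map of norm at most $\|\mu_k\|$. Thus, for every $\mu'\in\mathbb{F}$,
\begin{equation}\label{eq:gchange}
[g_{\mu'}(y+G)-g_{\mu'}(y)]+[\nabla g_{\mu'}(y+G)-\nabla g_{\mu'}(y)]\le C\|\mu'\|\,[G].
\end{equation}
For regular $\mu$ and small $\eta_0$, the geometric series now gives
\[
[1/g_\mu(y+G)-1/g_\mu(y)]\le C[G].
\]
Take $\mu'=\mu-\Psi(z)$. Since $\nabla g_{\Psi(z)}=z\,g_{\Psi(z)}$, we have
\[
\calM_\mu-z=(\nabla g_{\mu'}-z\,g_{\mu'})/g_\mu.
\]
The numerator has norm at most $C\|\mu'\|$ at $y$, and its change is bounded by \eqref{eq:gchange}. This proves \eqref{eq:comp2}.

For \eqref{eq:comp3}, expand $\ip{\mu_k}{(y+u)^{\otimes k}}$ in $u$. The coefficient of degree $j$ is $\binom kj$ times the contraction of $\mu_k$ with $y^{\otimes(k-j)}$. This contraction belongs to $\calH^{\otimes j}$ and has norm at most $\|\mu_k\|B_1^{k-j}$. Therefore
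\[
[g_\mu(y+\cdot)-g_\mu(y)]\le\|\mu\|\sum_k\frac{(B_1+\delta)^k-B_1^k}{\sqrt{k!}}\le C\delta.
\]
For the gradient, one tensor index serves as the output. The same calculation bounds its change by $\|\mu\|\sum_{k\ge1}k\{(B_1+\delta)^{k-1}-B_1^{k-1}\}/\sqrt{k!}\le C\delta$. Division by $g_\mu$, as above, completes the proof.
\end{proof}

\section{Technical proofs}\label{app:proofs}

\subsection{Stability of the iterates}

Let $P$ be a distribution on $\calB$. For a measurable map $\phi:\calB\to\calB_1$, write
\[
(\mathcal{T}_P\phi)(f)=\calM(\phi(f)\mid P\circ\phi^{-1}),\qquad
d(\phi)=\operatorname{diam}\phi(\calB).
\]
Thus $\Phi^P_{\nu+1}=\mathcal{T}_P\Phi^P_\nu$. The symbol $\|\cdot\|_\infty$ denotes the supremum norm over $\calB$. The first assertion below is the usual contraction argument for positive kernels \citep{Cheng95}.

\begin{lem}\label{lem:stable}
We have $d(\mathcal{T}_P\phi)\le\theta\,d(\phi)$. In particular, $d(\Phi_\nu^P)\le2B\theta^\nu$, and there is $v(P)\in\calB$ with $\|\Phi^P_\nu-v(P)\|_\infty\le2B\theta^\nu$. If $\psi_0$ is the identity and $\psi_1,\dots,\psi_\nu$ map $\calB$ into $\calB_1$, then for any map $\psi_{\nu+1}$,
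\begin{equation}\label{eq:orbit}
\|\psi_{\nu+1}-\Phi^P_{\nu+1}\|_\infty\le C\sum_{j=0}^\nu\|\psi_{j+1}-\mathcal{T}_P\psi_j\|_\infty.
\end{equation}
\end{lem}

\begin{proof}
Write $\mathcal{T}_P\phi(f)=\int w_\phi(f,g)\phi(g)\,dP(g)$, where the normalized kernel weights satisfy $\kappa\le w_\phi\le1/\kappa$ and $\int w_\phi(f,g)\,dP(g)=1$. Then $\mathcal{T}_P\phi(f)$ equals $\kappa\int\phi\,dP$ plus $\theta$ times a point in the closed convex hull of $\phi(\calB)$. This gives the contraction. The closed convex hulls of the sets $\Phi_\nu^P(\calB)$ are nested, so they intersect in a single point $v(P)$.

The kernel is Lipschitz and the denominators are at least $\kappa$, so $|w_\psi-w_\phi|\le C\|\psi-\phi\|_\infty$. The identity
\[
\mathcal{T}_P\psi-\mathcal{T}_P\phi=\int w_\psi\,(\psi-\phi)\,dP+\int(w_\psi-w_\phi)(\phi-\phi(0))\,dP
\]
then gives $\|\mathcal{T}_P\psi-\mathcal{T}_P\phi\|_\infty\le(1+Cd(\phi))\|\psi-\phi\|_\infty$. Apply this with $\phi=\Phi_j^P$, and use $\prod_j(1+C\theta^j)<\infty$.
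\end{proof}

For a second distribution $P'$ on $\calB$, apply \eqref{eq:orbit} to $\mathcal{T}_{P'}$ with $\psi_j=\Phi_j^P$. By \eqref{eq:embed} and \eqref{eq:lipmu},
\begin{equation}\label{eq:perturb}
\|\Phi^{P'}-\Phi^P\|_*\le C\sum_{j\ge0}\Big\|\int\Psi\circ\Phi_j^P\,d(P'-P)\Big\|.
\end{equation}
The range of the $j$th integrand has diameter at most $2B\theta^j$. Taking $P'=\mathbb{P}_n$ therefore gives
\begin{equation}\label{eq:sample}
\E\|\Phi^{\mathbb{P}_n}-\Phi^P\|_*^2\le C/n.
\end{equation}

\subsection{Estimates from a single curve}

Let $\Pi$ be the projection onto the span of $e_1,\dots,e_N$. Condition \eqref{eq:noise} gives $\sigma^2\le2s^2$, and hence $\E(Y_l^2\mid f,T_l)\le S$. Since the times are uniform,
\begin{equation}\label{eq:block}
\E(Z_\calJ\mid f)=\Pi f,\qquad
\operatorname{Var}(\ip{Z_\calJ}{u}\mid f)\le S\|u\|^2/|\calJ|\quad(u\in\calH).
\end{equation}
In the rest of the upper bound, write $r=r_{n,p}+e^{-cp}$ with $c$ sufficiently small. The choices of $N$ and $L$ ensure that
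\[
n^{-1}+N/(np)+N^{-2\alpha}+16^{-L}\le Cr^2.
\]

\begin{lem}[First iteration]\label{lem:first}
Let $\mu_0=e^{-\sigma^2/2}\int\Psi\,dP$. Then $\E\|\hmu_0-\mu_0\|^2\le Cr^2$.
\end{lem}

\begin{proof}
Condition on one curve $f$. The variables $W$ and $U$ are then independent. We have $\E Y_l^2=\|f\|^2+\sigma^2$ and $\E Y_l^4\le C$, so
\[
\E W^2\le C,\qquad
|\E W-e^{-(\|f\|^2+\sigma^2)/2}|\le\sum_{k>L}C^k/k!\le C4^{-L}.
\]
The Sobolev constraint gives
\[
\sum_{j_1\cdots j_k>N}\ \prod_{l=1}^k\ip{f}{e_{j_l}}^2\le N^{-2\alpha}B^{2k}.
\]
Consequently $\|\E U-\calE(f)\|^2\le C(N^{-2\alpha}+16^{-L})$, and the bias of $\hmu_0$ is at most $Cr$.

For the variance, put $t_k=4Sk/p$. The blocks used for $U_k$ have size at least $p/(4k)$, so \eqref{eq:block} gives
\[
k!\,\E\|U_k\|^2\le\sum_{j_1\cdots j_k\le N}\ \prod_{l=1}^k\big(\ip{f}{e_{j_l}}^2+t_k\big).
\]
For $m\ge1$, the number of $m$-tuples of positive integers with product at most $N$ is at most
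\[
\sum_{j_1,\dots,j_{m-1}\le N}\frac N{j_1\cdots j_{m-1}}\le N(1+\log N)^{m-1}.
\]
Expand the product according to the $m$ positions that contribute $t_k$. Using $\binom km\le k\binom{k-1}{m-1}$, we obtain
\begin{align*}
k!\,\E\|U_k\|^2
&\le B^{2k}+\sum_{m=1}^k\binom km B^{2(k-m)}t_k^mN(1+\log N)^{m-1}\\
&\le B^{2k}+k\,t_kN\{B^2+t_k(1+\log N)\}^{k-1}.
\end{align*}
For $p\ge48S$, the definition of $N$ gives $t_k(1+\log N)\le k/6$. The series $\sum_kk^2(B^2+k/6)^{k-1}/k!$ converges, because $e/6<1$. Thus $\E\|U\|^2\le C(1+N/p)$, uniformly in $f$. Averaging over $D_0$ gives variance at most $C(1/n+N/(np))$.
\end{proof}

We next bound the error of the pilot. The coefficients of $f$ beyond $J_0$ have total norm at most $\delta/8$. By Chebyshev's inequality, each block mean is within $\delta/(8\sqrt{J_0})$ of its target with probability at least $7/8$. Hoeffding's inequality for the number of inaccurate blocks, followed by a union bound, gives
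\begin{equation}\label{eq:pilot}
\Pr(\|\tf-f\|>\delta/4\mid f)\le J_0e^{-q/4}.
\end{equation}
This construction is valid for any fixed $\delta>0$.

\begin{lem}[Bias correction]\label{lem:debias}
Fix $\delta>0$, and choose $c_1$ sufficiently small in terms of $\delta$. Suppose that $F$ takes values in a Hilbert space, depends on its argument only through $\Pi$, and satisfies $[F(y+\cdot)]\le A$ for every $y\in\calB$. Then
\[
\|\E(\Lambda_iF\mid f_i)-F(f_i)\|\le CA4^{-L},\qquad
\E(\|\Lambda_iF\|^2\mid f_i)\le CA^2,
\]
where $C$ may depend on $\delta$ but not on $N$.
\end{lem}

\begin{proof}
Condition on $f=f_i$ and its pilot $\tf$, and put $F_k=D^kF(\tf)/k!$. In \eqref{eq:Lambda} we may replace $Z_l-\tf$ by $X_l=Z_l-\Pi\tf$. These vectors are independent with mean $\Pi(f-\tf)$. By \eqref{eq:block}, their second moment operators have operator norm at most
\[
\beta^2=\|f-\tf\|^2+\delta^2/16.
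\]
The second moment operator of $X_1\otimes\cdots\otimes X_k$ is the tensor product of these operators. It follows that
\[
\E F_k(X_1\otimes\cdots\otimes X_k)=F_k(f-\tf)^{\otimes k},\qquad
\E\|F_k(X_1\otimes\cdots\otimes X_k)\|^2\le\beta^{2k}\|F_k\|_\HS^2.
\]
If $\|f-\tf\|\le\delta/4$, then $\beta\le\delta$. Minkowski's inequality bounds the conditional root mean square of $\Lambda_iF$ by $A$. Its conditional bias is a Taylor remainder, of norm at most $A4^{-L}$.

For an arbitrary pilot, $\beta/\delta\le C_2:=\sqrt{1+4B^2/\delta^2}$. The conditional root mean square is then at most $AC_2^L$, and the conditional bias is at most $2AC_2^L$. Choose $c_1$ so that $(4C_2^2)^L\le e^{q/4}$, which also ensures $L\le q$. Averaging over the pilot with \eqref{eq:pilot} proves both assertions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(A)}

The reported error is at most $2B$, so we may assume that $n$ and $p$ exceed any fixed constant. In particular, $|D_\nu|\ge n/(4(\nu+1)^2)$ for $\nu<\nu_*$. Projection onto $\calB$ cannot increase the error, so we analyze the maps before projection, with $\hPhi_0$ the identity.

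Take $\mu_0$ from Lemma~\ref{lem:first}, and put $\mu_\nu=\int\Psi\circ\hPhi_\nu\,dP$ for $\nu\ge1$. Define
\[
\xi_\nu=\|\hmu_\nu-\mu_\nu\|,\qquad
\omega=\sqrt\theta,\qquad
\Omega_\nu=\{\xi_j\le\epsilon_0\omega^j\text{ for all }j<\nu\}.
\]
The event $\Omega_\nu$ depends only on the curves and measurements in $D_0,\dots,D_{\nu-1}$. The following induction also shows that $\xi_\nu$ is well defined on $\Omega_\nu$. We choose $\epsilon_0$ first, then $\delta$, and finally $c_1$.

\medskip\noindent\textbf{1. Accuracy on $\Omega_\nu$.}
Suppose that $j<\nu$ and that $\hPhi_0,\dots,\hPhi_j$ map $\calB$ into $\calB_1$. For small $\epsilon_0$, both $\mu_j$ and $\hmu_j$ are regular. By \eqref{eq:embed} and \eqref{eq:lipmu},
\begin{equation}\label{eq:onestep}
\|\hPhi_{j+1}-\mathcal{T}_P\hPhi_j\|_\infty\le C\xi_j.
\end{equation}
Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:accumulate}
\|\hPhi_{j+1}-\Phi_{j+1}^P\|_\infty\le C\sum_{l\le j}\xi_l\le C\epsilon_0/(1-\omega).
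\end{equation}
Fix $\epsilon_0$ so that the last expression is at most $1$. Then $\hPhi_{j+1}$ maps into $\calB_1$, which completes the induction.

By \eqref{eq:onestep}, $d(\hPhi_{j+1})\le\theta\,d(\hPhi_j)+C\omega^j$. Since $\theta<\omega$, we obtain $d(\hPhi_j)\le C\omega^j$. With $z_j=\hPhi_j(0)$, this yields
\begin{equation}\label{eq:nearpoint}
\|\hmu_j-\Psi(z_j)\|\le\xi_j+d(\hPhi_j)\le C\omega^j\qquad(1\le j<\nu).
\end{equation}
None of these constants depends on $\delta$.

\medskip\noindent\textbf{2. A common radius for all Taylor expansions.}
Continue on $\Omega_\nu$, with $\nu\ge1$, and put
\[
A_j=\sup_{f\in\calB}[\hPhi_j(f+\cdot)-\hPhi_j(f)].
\]
Inequality \eqref{eq:comp3} gives $A_1\le C\delta$. By \eqref{eq:comp2} and \eqref{eq:nearpoint}, $A_{j+1}\le C\omega^jA_j$ whenever $j<\nu$ and $A_j\le\eta_0$. The products $\prod_{l<j}(C\omega^l)$ decay faster than every geometric sequence. We can therefore fix $\delta$ so small that, by induction,
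\[
A_j\le C\delta\,\omega^{2j}\le\eta_0\qquad(1\le j\le\nu).
\]
Dividing a segment in $\calB$ into pieces of length at most $\delta$ gives $d(\hPhi_\nu)\le\lceil2B/\delta\rceil A_\nu$. Together with \eqref{eq:comp1}, this shows that $F=\Psi\circ\hPhi_\nu-\Psi(z_\nu)$ satisfies
\[
\sup_{f\in\calB}[F(f+\cdot)]\le C\omega^{2\nu}.
\]
Also $F$ depends only on $\Pi f$, because $\hPhi_1$ does.

\medskip\noindent\textbf{3. Summation of the errors.}
The curves in $D_\nu$ are independent of $F$, and $\Lambda_i$ reproduces constant maps. Lemma~\ref{lem:debias}, applied conditionally on the earlier subsets, gives
\[
\E(\xi_\nu^2\mathbf{1}_{\Omega_\nu})\le C\omega^{4\nu}\big(16^{-L}+|D_\nu|^{-1}\big)\le C(\nu+1)^2\omega^{4\nu}r^2.
\]
The final bound also holds for $\nu=0$, by Lemma~\ref{lem:first}. Markov's inequality yields
\[
\Pr(\Omega_{\nu_*}^c)=\sum_{\nu<\nu_*}\Pr(\Omega_\nu\setminus\Omega_{\nu+1})\le Cr^2\sum_\nu(\nu+1)^2\omega^{2\nu}\le Cr^2.
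\]
On $\Omega_{\nu_*}$, inequality \eqref{eq:accumulate} and Lemma~\ref{lem:stable} bound the reported error, over all iterations, by $C\sum_{\nu<\nu_*}\xi_\nu+4B\theta^{\nu_*}$. Minkowski's inequality and $\theta^{\nu_*}\le1/n$ now give $\E\|\hPhi-\Phi^P\|_*^2\le Cr^2$. The statement for $\mathbb{P}_n$ follows from \eqref{eq:sample}.\qed

\subsection{Distributions with equal moments and different centers}

Fix a constant $0<a\le\min\{1/2,B,s/3\}$. Identify each $x\in[-a,a]$ with the constant curve $xe_1\in\calF$.

\begin{lem}\label{lem:moments}
For every $k\ge1$, there are distributions $P_+$ and $P_-$ on $[-a,a]$ whose first $k$ moments agree and for which
\[
|v(P_+)-v(P_-)|\ge c\,e^{-Ck}.
\]
The constants may depend on $a$.
\end{lem}

\begin{proof}
\textbf{1. The influence function.}
Let $P_0$ put mass $1/2$ at each of $\pm a$. Its iterates on constants are
\[
\varphi_0(x)=x,\qquad
\varphi_{\nu+1}(x)=a_\nu\tanh(a_\nu\varphi_\nu(x)),\qquad
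a_\nu=\varphi_\nu(a)\in(0,a].
\]
Let $Q$ be any distribution on $[-a,a]$, and set $P_\epsilon=(1-\epsilon)P_0+\epsilon Q$ for $0<\epsilon\le1/2$. By \eqref{eq:perturb}, $\|\Phi^{P_\epsilon}-\Phi^{P_0}\|_*\le C\epsilon$. Write
\[
\Phi_\nu^{P_\epsilon}(\pm a)=m_\nu\pm b_\nu,\qquad
z_\nu(x)=\Phi_\nu^{P_\epsilon}(x)-m_\nu.
\]
Each of $a_\nu$, $b_\nu$, $\varphi_\nu$ and $z_\nu$ is $O(\theta^\nu)$ by Lemma~\ref{lem:stable}. Hence, uniformly on $[-a,a]$,
\begin{equation}\label{eq:close}
|b_\nu-a_\nu|+|z_\nu-\varphi_\nu|\le C\min(\epsilon,\theta^\nu).
\end{equation}
Dropping the index $\nu$, the next update sends $m+u$ to
\[
m+b\tanh(bu)+
\frac{\epsilon\int\{z-b\tanh(bu)\}\,e^{uz-z^2/2}\,dQ}
{(1-\epsilon)e^{-b^2/2}\cosh(bu)+\epsilon\int e^{uz-z^2/2}\,dQ}.
\]
Average this expression over $u=\pm b$. The two terms $b\tanh(bu)$ outside the fraction cancel, and we obtain
\[
m_{\nu+1}-m_\nu=\epsilon\int J_{b_\nu}(z_\nu)\,dQ+O(\epsilon^2\theta^\nu),
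\]
where
\[
J_b(z)=\frac{e^{(b^2-z^2)/2}}{\cosh(b^2)}\big\{z\cosh(bz)-b\tanh(b^2)\sinh(bz)\big\}.
\]
This function is smooth in $(b,z)$. We have $m_0=0$ and $m_\nu\to v(P_\epsilon)$. Summing over $\nu$, and using \eqref{eq:close} with $\min(\epsilon,\theta^\nu)\le\epsilon^{1/2}\theta^{\nu/2}$, gives
\begin{equation}\label{eq:influence}
v(P_\epsilon)=\epsilon\int I\,dQ+O(\epsilon^{3/2}),\qquad
I(x)=\sum_{\nu\ge0}J_{a_\nu}(\varphi_\nu(x)),
\end{equation}
uniformly in $Q$.

\medskip\noindent\textbf{2. A nonzero contour integral.}
Define $\chi_1(y)=y$ and $\chi_{\nu+1}(y)=a_\nu\tanh(a_\nu\chi_\nu(y))$. Then
\begin{equation}\label{eq:continuation}
I(x)=J_a(x)+G(a\tanh(ax)),\qquad
G(y)=\sum_{\nu\ge1}J_{a_\nu}(\chi_\nu(y)).
\end{equation}
For complex $|\zeta|\le1/2$ we have $|\tanh\zeta|\le2|\zeta|$. Thus $|\chi_{\nu+1}|\le|\chi_\nu|/2$ on the unit disc. Also $|J_b(z)|\le C|z|$ for $|z|\le1$ and $0\le b\le1/2$. Hence $G$ is holomorphic on the unit disc, and it is odd. For real $z>0$, the expression in braces in $J_b(z)$ is at least $(1-b^2)z\cosh(bz)>0$. Therefore $G(a)>0$.

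Let $\Gamma$ be the positively oriented boundary of the rectangle
\[
\{x\in\mathbb{C}:\ |\operatorname{Re}x|\le X,\ 0\le\operatorname{Im}x\le\pi/a\}.
\]
The function $a\tanh(ax)$ has period $\mathrm{i}\pi/a$. On the horizontal sides it takes values in $(-a,a)$. On the vertical sides it tends uniformly to $\pm a$ as $X\to\infty$. For large $X$, formula \eqref{eq:continuation} thus defines a holomorphic function near $\Gamma$. The entire function $J_a$ integrates to zero, and the horizontal contributions of the other term cancel. Consequently
\[
\oint_\Gamma I(x)\,dx\longrightarrow\frac{\mathrm{i}\pi}{a}\{G(a)-G(-a)\}=\frac{2\pi\mathrm{i}\,G(a)}{a}\ne0.
\]
Fix $X>a$ for which the integral is nonzero. Polynomials integrate to zero around $\Gamma$, so
\begin{equation}\label{eq:obstruction}
\max_\Gamma|I-H|\ge c\qquad\text{for every polynomial }H.
\end{equation}

\medskip\noindent\textbf{3. Polynomial approximation.}
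Let $H_k$ be a best uniform approximation to $I$ on $[-a,a]$ of degree at most $k$, and let $\Delta_k$ be its error. Choose a thin tubular neighborhood $\mathcal{O}$ of $\Gamma$ on which $I$ is bounded and holomorphic. Note that $[-a,a]\subset\Gamma$. We use two classical facts \citep[Sections~4.3 and~5.5]{Ran95}.

First, Bernstein's lemma gives $\sup_{\mathcal{O}}|H|\le C^k\max_{[-a,a]}|H|$ for every polynomial $H$ of degree at most $k$. Second, the two-constants theorem gives $\beta\in(0,1)$ such that every bounded holomorphic function $F$ on $\mathcal{O}$ satisfies
\[
\max_\Gamma|F|\le\Big(\max_{[-a,a]}|F|\Big)^\beta\Big(\sup_{\mathcal{O}}|F|\Big)^{1-\beta}.
\]
Here $\beta$ is the infimum over $\Gamma\setminus[-a,a]$ of the harmonic measure of the slit in $\mathcal{O}\setminus[-a,a]$. It is positive because this harmonic measure is positive, continuous, and tends to one at the slit.

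Since $|H_k|\le2\max_{[-a,a]}|I|$ on $[-a,a]$, these facts and \eqref{eq:obstruction} imply $c\le\Delta_k^\beta C^{k(1-\beta)}$. Hence $\Delta_k\ge ce^{-Ck}$ for every $k\ge1$.

\medskip\noindent\textbf{4. Moment matching.}
By the Hahn--Banach and Riesz theorems, there is a signed measure of total variation one on $[-a,a]$ that annihilates polynomials of degree at most $k$ and integrates $I$ to $\Delta_k$. Its positive and negative parts each have mass $1/2$. Doubling them gives distributions $Q_\pm$ with the same first $k$ moments and $\int I\,d(Q_+-Q_-)=2\Delta_k$.

Put $P_\pm=(1-\epsilon)P_0+\epsilon Q_\pm$, where $\epsilon=c'\Delta_k^2$ and $c'$ is small. By \eqref{eq:influence},
\[
v(P_+)-v(P_-)\ge2\epsilon\Delta_k-C\epsilon^{3/2}\ge c'\Delta_k^3\ge ce^{-Ck}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(B)--(D)}

We use Le Cam's two-point bound and Assouad's lemma \citep[Chapter~2]{Tsy09}. If two laws of the data have bounded Kullback--Leibler divergence, or total variation distance at most $1/2$, the minimax root mean square error is at least a constant times the distance between their targets. For an orthogonal hypercube with bounded divergence between neighbors, the squared bounds add over the coordinates.

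\medskip\noindent\textbf{1. The nonparametric term.}
Take Gaussian noise, and let $P$ be the point mass at
\[
f=Bm^{-\alpha-1/2}\sum_{j=1}^m\pm e_j,\qquad m=\lceil(np)^{1/(2\alpha+1)}\rceil.
\]
Then $f\in\calF$ and $v(P)=f$. Changing one sign gives divergence $2npB^2m^{-2\alpha-1}/s^2\le C$. Assouad's lemma gives $R_\infty^{\rm G}\ge cm^{-\alpha}\ge c(np)^{-\alpha/(2\alpha+1)}$.

\medskip\noindent\textbf{2. The parametric term.}
Let $P^t$ give weights $w=(1+t)/2$ and $w'=(1-t)/2$ to $a$ and $-a$. Suppose $t>0$. If the atoms are at distance $d$ and $u=e^{-d^2/2}$, one update moves them toward each other by $dw'u/(w+w'u)$ and $dwu/(w'+wu)$, respectively. These distances sum to at most $d$, so the atoms do not cross. Their midpoint moves toward the heavier atom by
\[
\frac{du\,(w^2-w'^2)}{2(w+w'u)(w'+wu)}\ge\frac{dut}{2}\ge0.
\]
The first step alone therefore gives $v(P^t)\ge ae^{-2a^2}t$, and by symmetry $v(P^{-t})=-v(P^t)$. For $t=1/(2\sqrt n)$, samples of $n$ complete curves from $P^t$ and $P^{-t}$ have bounded divergence. Thus $R_\infty^{\rm G}\ge cn^{-1/2}$, and together with the previous step, $R_\infty^{\rm G}\ge c\,r_{n,p}$.

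\medskip\noindent\textbf{3. The exponential term.}
Given a constant curve $x\in[-a,a]$, let the measurements be independent of the times, with
\[
\Pr(Y=\pm2a\mid x)=\frac{(x\pm a)^2}{8a^2},\qquad
\Pr(Y=0\mid x)=1-\frac{x^2+a^2}{4a^2}.
\]
Then $Y$ has mean $x$ and variance $a^2$, and $|Y-x|\le3a\le s$. So \eqref{eq:noise} holds. The probability of any sequence of $p$ measurements is a polynomial in $x$ of degree at most $2p$. For the distributions of Lemma~\ref{lem:moments} with $k=2p$, the data have exactly the same law for every $n$. Hence $R_\infty\ge ce^{-Cp}$, which completes (B).

\medskip\noindent\textbf{4. Gaussian noise.}
For constant curves, the statistic $\sqrt p\,\overline Y/s\sim N(x\sqrt p/s,1)$ is sufficient. Its mean has absolute value at most $A=a\sqrt p/s$. Take $P_\pm$ from Lemma~\ref{lem:moments}, and let $d_j$ be the difference of the $j$th moments of $x\sqrt p/s$. Then $d_j=0$ for $j\le k$, and $|d_j|\le2A^j$ for all $j$.

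The difference of the two mixture densities, divided by the standard normal density, is $\sum_{j>k}d_j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. If $k\ge2eA^2$, the Cauchy--Schwarz inequality bounds the total variation distance for one curve by
\[
\Big(\sum_{j>k}A^{2j}/j!\Big)^{1/2}\le(eA^2/k)^{k/2}.
\]
Let $t=p^{-1}\log n\ge1$ and $k=\lceil C_3\log n/\log(et)\rceil$. Since $t/\log(et)\ge c\sqrt t$, a sufficiently large $C_3\ge8$ gives $k/(eA^2)\ge2\sqrt{et}$. The total variation distance for $n$ curves is then at most $n^{1-C_3/4}\le1/2$. Le Cam's bound gives $R_\infty^{\rm G}\ge ce^{-Ck}$, which completes (C). Part (D) follows from (A) and (C).\qed

\subsection{Proof of Theorem~\ref{thm:truncated}}

Under \eqref{eq:gap}, points in the same $\mathcal{C}_k$ interact through the untruncated Gaussian weight, and points in different sets do not interact. By convexity, every update keeps each point in its set. Truncated BFMS therefore acts as Gaussian BFMS on each component. Its partition is given by the labels $k(i)$, and $f_i^{(\infty)}$ is the center of the empirical distribution of component $k(i)$.

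Use half of the measurements of each curve to construct a pilot with accuracy $\gamma/3$. By \eqref{eq:pilot}, all $n$ pilots have this accuracy with probability at least $1-Cne^{-cp}\ge1-1/n$. Join two curves when their pilots are within distance $\tau$, and take connected components. When all pilots are accurate, these components are exactly the true groups. Apply the estimator of Section~\ref{sec:algorithm} to each group, using the other half of the measurements, and let $\widehat v_i$ be the estimated center of the group containing $i$.

When the partition is correct, the result coincides with that of the same estimator applied to the true groups. Given the true labels, these groups are independent samples from the $P_k$. All have size at least $nw_0/2$, except with probability at most $Ce^{-cn}$. Theorem~\ref{thm:main}(A) and Lemma~\ref{lem:stable} bound both mean squared errors in each group by $C(r_{n,p}+e^{-cp})^2\le Cr_{n,p}^2$. Sum over the $K\le1/w_0$ groups. The exceptional events contribute at most $C/n$, because all estimates lie in $\calB$.

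Finally, each distribution used for the lower bounds is either a point mass or is supported on $[-a,a]$. Choosing also $2a\le\tau-\gamma$ places all of them in the class \eqref{eq:gap}, with $K=1$.\qed

\subsection{Proof of Proposition~\ref{prop:presmooth}}

Let $P$ be the point mass at a constant $x\in\{0,a/\sqrt p\}$, so that $\Phi_1^P\equiv x$. Put $X_i=\ip{\check f_i}{e_1}$, with empirical mean $\overline X$ and empirical variance $V$. Let $\zeta=\|\Phi^{\check{\mathbb{P}}_n}-\Phi^P\|_*\le2B$, and define
\[
\psi(t)=\ip{\calM(te_1\mid\check{\mathbb{P}}_n)}{e_1},\qquad|t|\le B.
\]
Then $|\psi(t)-x|\le\zeta$. The number $\psi(t)$ is a weighted mean of the $X_i$, with weights between $\kappa/n$ and $1/(\kappa n)$. Its derivative is the corresponding weighted variance, which is at least $\kappa V$. Thus
\[
2\zeta\ge\psi(B)-\psi(-B)\ge2B\kappa V,\qquad
|\overline X-\psi(0)|\le\sqrt V/\kappa.
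\]
It follows that
\[
\frac1n\sum_{i=1}^n(X_i-x)^2=V+(\overline X-x)^2\le C\zeta,
\]
and so $\E(X_1-x)^2\le C\,\E\zeta$. But $X_1$ depends on only $p$ measurements, whose laws under the two values of $x$ have divergence $a^2/(2s^2)$. Le Cam's bound gives $\E(X_1-x)^2\ge c/p$ for one of these values.\qed

\end{document}
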